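# Certifying Compressible Structure from Motion from Random Views

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-rigid reconstruction can match every image and still be wrong in 3D. Uniqueness theorems for Structure from Motion (S*f*M) exclude this by assuming that the true shapes obey a model exactly. We give a guarantee that assumes nothing about the true shapes except a bound on their size. The setting is weak perspective projection with all points visible. Each shape is seen once, by an unknown camera whose angle about one image axis is partly random.

With high probability, every $K$-sparse fit whose $L$ atoms are well conditioned in groups of $2K$ has mean squared 3D error at most a constant times its mean squared reprojection error, plus $\tilde O(LK/F)$ for $F$ frames. The constants depend only on the conditioning and on the spread of the cameras. Least squares over such dictionaries therefore recovers compressible shapes at the level of their best $K$-term error, even when the dictionary is not identifiable.

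For uniform angles we also reduce S*f*M to ordinary regression. This gives a polynomial-time algorithm, at any fixed accuracy, for shapes near a well-conditioned low-rank model. It also covers shapes near a sparse model with nearly orthogonal overcomplete atoms, provided that $K$ is fixed or no atom dominates a shape.

## 1. Introduction

Many deforming objects do not fit in a subspace of low dimension. Kong and Lucey [16] proposed to treat them as *compressible*: each shape is close to a combination of $K$ atoms from an unknown dictionary of $L$ atoms, and the active atoms change from frame to frame. They reduced S*f*M to block sparse dictionary learning and proved a uniqueness theorem. That theorem requires exact sparsity and is proved for $K\binom LK^2$ specially constructed codes.

Their experiments went beyond the theorem in two ways. They reconstructed motion capture data, which is only approximately sparse. They also observed that the coherence of the *learned* dictionary seems to predict, without ground truth, whether a reconstruction has succeeded.

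These observations raise a question that uniqueness theorems do not answer. The true shapes are never seen, so assumptions about them cannot be checked directly. What we have in hand is a fitted model and its reprojection error. Do these bound the error in 3D?

We show that they do. When a camera turns about one image axis, the coordinates $x$ along that axis stay fixed. The other image coordinates $y$ travel around an ellipse in $\mathbb R^P$, where $P$ is the number of points, and this ellipse determines the rest of the shape. A prediction of the ellipse made from $x$ alone cannot adapt to the angle. One random view therefore tests the whole prediction. We then show that every well-conditioned sparse fit is implicitly such a prediction.

**Contributions:** Under the camera model of Section 2 we prove the following.

- A loss computed from single images measures, up to constants, the 3D error of any predictor that uses one image coordinate and whose outputs are not flat (Theorem 1).
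- Reprojection error bounds 3D error for all well-conditioned sparse fits at once and for every bounded sequence of shapes (Theorem 2). About $LK$ frames suffice for constant accuracy, whatever the number of points. This gives a recovery guarantee for approximately sparse shapes under arbitrary image noise (Corollary 1).
- With uniform angles, one kernel regression competes with the best supervised one-coordinate predictor in its class (Theorem 3). It solves compressible S*f*M to fixed accuracy in polynomial time under stronger conditions on the dictionary, with no independence assumption on the codes (Theorem 4).
- The dependence on camera spread is sharp, and order $L$ frames are needed. Nothing similar holds for arbitrary predictors that use both image coordinates (Section 8).

## 2. Background

Vectors are rows. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $C$ for absolute constants. For matrices with $k$ rows, let
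$$d(A,A')=\min_{Q\in O(k)}\|A-QA'\|.$$
For $k=3$ this is the Procrustes error, with reflections allowed.

We observe $F$ images of $P$ tracked points. The shape $S_f\in\mathbb R^{3\times P}$ is centered, includes the camera scale, and satisfies $\|S_f\|\le1$. We express it in coordinates whose first axis is the first image axis. What remains of the camera is an unknown angle $\theta_f$ about that axis. With $e(\theta)=(\cos\theta,\sin\theta)$, the image $W_f$ and the depths $z_f$ are given by
$$S_f=\begin{bmatrix}x_f\\Y_f\end{bmatrix},\quad W_f=\begin{bmatrix}x_f\\y_f\end{bmatrix},\quad y_f=e(\theta_f)Y_f,\quad z_f=e(\theta_f+\tfrac\pi2)Y_f. \tag{1}$$

**Camera spread:** The shapes are arbitrary, and $S_f$ may depend on earlier angles. It is, however, fixed before $\theta_f$ is drawn. Let $\mathbb E_f$ denote expectation conditional on everything that precedes this draw.

**Definition 1.** *The cameras are $\lambda$-spread if, for every $f$ and every symmetric $2\times2$ matrix $A$,*
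$$\mathbb E_f\big[(e(\theta_f)Ae(\theta_f)^T)^2\big]\ge\lambda\|A\|^2. \tag{2}$$

A uniform angle gives $\lambda=1/4$, the largest possible value. This covers uniformly random rotations. It also covers upright cameras with uniformly random azimuth, taking $x_f$ to be the vertical coordinate.

Any fixed law with at least three directions modulo $\pi$ has $\lambda>0$, echoing Ullman's three views [25]. A uniform law on an arc of length $\omega\le\pi$ has $\lambda$ of order $\omega^4$, so a camera performing a random walk also qualifies. No method below needs to know $\lambda$ or the angles.

**Compressible fits:** A dictionary $B\in\mathbb R^{3L\times P}$ stacks atoms $B_1,\dots,B_L\in\mathbb R^{3\times P}$. Write $S_B(c)=\sum_jc_jB_j$, so that $uS_B(c)=(c\otimes u)B$ for $u\in\mathbb R^3$.

A *fit* consists of a dictionary $B$, $K$-sparse codes $\hat c_f$ and matrices $\hat R_f\in O(3)$. Its shapes are $\hat S_f=\hat R_fS_B(\hat c_f)$. Its reprojection errors are $r_f=\|W_f-\hat W_f\|$, where $\hat W_f$ holds the first two rows of $\hat S_f$.

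**Definition 2.** *A dictionary is $\chi$-conditioned if, after rescaling,*
$$\|v\|\le\|vB\|\le\chi\|v\| \tag{3}$$
*for every $v\in(\mathbb R^3)^L$ with at most $2K$ nonzero blocks.*

We always use this scaling. Condition (3) is a block restricted isometry property [13], and $\chi$ is finite exactly when the block spark condition of [16] holds. Gaussian dictionaries have $\chi\le2$ with high probability once $P\ge CK\log(2L)$.

Coherence gives a computable bound on $\chi$. Suppose that each atom has singular values in $[1,\chi_0]$, and that unit vectors in the row spaces of distinct atoms have inner product at most $\mu<1/(2K)$. Expanding $\|vB\|^2$ gives
$$\chi\le\chi_0\sqrt{(1+2K\mu)/(1-2K\mu)}. \tag{4}$$

## 3. Related Work

**Exact models:** The low-rank model of Bregler *et al.* [8] was analyzed in [26, 1, 11], and the sparse model in [16]. These guarantees assume that the true shapes satisfy the model exactly. Garfinkle and Hillar [14] prove stability of dictionary learning, but they need codes in general position on a suitable family of supports, and their constants depend on those codes. Corollary 1 has the form of the stable recovery bounds of compressed sensing [9], except that both the dictionary and the cameras are unknown.

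**Efficient dictionary learning:** Algorithms such as [2, 5] recover the dictionary under probabilistic assumptions on the codes. Bhaskara and Tai [7] handle arbitrary data, but their goal is to approximate the observed vectors. We must infer a coordinate that is never observed, and we do so without recovering the dictionary.

**Unsupervised lifting:** Networks trained on reprojection error [17, 19, 15] give strong results, which are validated against 3D ground truth. Mann *et al.* [18] show that a weighted reprojection loss, averaged over azimuth, equals a 3D loss when prediction and truth are viewed through the same camera. Our difficulty is that the fit chooses its own camera and shape after seeing the image.

**Measurement splitting:** Predicting one part of a measurement from another is an established idea [6]. Closest to our use of it, Sechaud *et al.* [21] combine splitting with group invariance to learn the conditional mean of a signal. In our problem, with uniform angles, the conditional mean of the hidden coordinates is zero, so we predict an ellipse or a Gram matrix instead. Averaging projected Gram matrices to recover one rigid object appears in Panaretos [20]. The invariance of $x_f$ is the common-line property used in cryo-EM [23].

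## 4. Measuring 3D Error in 2D

A *predictor* is a measurable map $g$ from the unit ball of $\mathbb R^P$ to $\mathbb R^{2\times P}$, intended to guess $Y_f$ from $x_f$. Call it $(\kappa,b)$-*regular* if the singular values $s_1\ge s_2$ of every output satisfy $s_1\le\kappa s_2$ and $s_1\le b$. Define
$$\ell_f(g)=\min_\phi\|y_f-e(\phi)g(x_f)\|,\qquad D_f(g)=d\big(Y_f,g(x_f)\big). \tag{5}$$
The first quantity is computed from one image. The second requires ground truth, and it bounds the Procrustes error of the reconstruction $[x_f;g(x_f)]$.

**Theorem 1.** *If the cameras are $\lambda$-spread, every fixed $(\kappa,b)$-regular predictor satisfies*
$$\ell_f^2\le D_f^2\le\frac{9\kappa^2}{\lambda}\,\mathbb E_f[\ell_f^2]. \tag{6}$$
*For a finite set $\mathcal G$ of such predictors, with probability at least $1-\delta$, all $g\in\mathcal G$ satisfy*
$$\sum_fD_f^2\le\frac{18\kappa^2}{\lambda}\Big(\sum_f\ell_f^2+(1+b)^2\log\frac{|\mathcal G|}\delta\Big). \tag{7}$$

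*Proof.* Drop the index $f$, and put $e=e(\theta)$ and $\hat Y=g(x)$. For $Q\in O(2)$ the row $eQ$ is a unit vector, so $\ell\le\|e(Y-Q\hat Y)\|$. This proves $\ell\le D$.

Write $Y=A\hat Y+N$ with $N\hat Y^T=0$. Both $A$ and $N$ are fixed before $\theta$ is drawn. Let $a_1\ge a_2$ be the singular values of $A$, and let $\Delta^2=(a_1-1)^2+(a_2-1)^2$. By orthogonality, and by taking $Q$ to be a polar factor of $A$,
$$\ell^2\ge\|eN\|^2+s_2^2(\|eA\|-1)^2,\qquad D^2\le\|N\|^2+s_1^2\Delta^2. \tag{8}$$

For a unit vector $n$, (2) gives $\mathbb E_f\langle e,n\rangle^2\ge\mathbb E_f\langle e,n\rangle^4\ge\lambda$. Hence $\mathbb E_f\|eN\|^2\ge\lambda\|N\|^2$. Next, since $\|eA\|^2-1=e(AA^T-I)e^T$,
$$\mathbb E_f(\|eA\|-1)^2\ge\frac{\lambda\|AA^T-I\|^2}{(a_1+1)^2}=\lambda\sum_{i=1}^2(a_i-1)^2\frac{(a_i+1)^2}{(a_1+1)^2}.$$
If $a_1\le2$, the last sum is at least $\Delta^2/9$. If $a_1>2$, then $|a_2-1|\le a_1-1$, and the first term alone is at least $\Delta^2/2$. Together with (8) and $s_1\le\kappa s_2$, this proves (6).

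For (7), let $X_f=\ell_f^2/(1+b)^2\in[0,1]$. Since $\exp(-t)\le1-t/2$ on $[0,1]$, the variable $\exp\sum_f(\tfrac12\mathbb E_fX_f-X_f)$ has mean at most one. Markov's inequality and a union bound give
$$\sum_f\mathbb E_fX_f\le2\sum_fX_f+2\log(|\mathcal G|/\delta)$$
for all $g\in\mathcal G$ with probability at least $1-\delta$. Now apply (6). □

## 5. Certified Compressible S*f*M

A compressible fit uses both image coordinates, and its dictionary is learned from the same frames that it reconstructs. Nevertheless its training error is a valid certificate.

**Theorem 2.** *Fix $K\le L$, and let the cameras be $\lambda$-spread. With probability at least $1-\delta$, for every $\chi\ge1$, every fit with a $\chi$-conditioned dictionary of $L$ atoms satisfies*
$$\frac1F\sum_fd(S_f,\hat S_f)^2\le\frac{C\chi^4}{\lambda}\left(\frac1F\sum_fr_f^2+\frac{LK\log^2(2\chi LF)+\log(1/\delta)}F\right). \tag{9}$$

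The true shapes need not be sparse, generic or independent, and none needs to recur. The fit may come from any algorithm. Combined with (4), the theorem makes rigorous the use of coherence as a measure of reconstructibility proposed in [16].

**Why does one coordinate suffice?:** Within a conditioned model, one row of a shape determines the other two up to an orthogonal map.

**Lemma 1.** *Let $B$ be $\chi$-conditioned. Let $[x;Y]=RS_B(c)$ and $[x';Y']=R'S_B(c')$, with $R,R'\in O(3)$ and $K$-sparse $c,c'$. Then $\|c\|\le\|x\|$, the singular values of $Y$ lie in $[\|c\|,\chi\|c\|]$, and*
$$d(Y,Y')\le\sqrt2\,\chi\|x-x'\|.$$

*Proof.* Write $R=[u;U]$ and $R'=[u';U']$. Then $x=(c\otimes u)B$ and $Y=(c\otimes U)B$, and the first two claims follow from (3).

Let $t=\langle u,u'\rangle$. As a $2\times2$ block of an orthogonal matrix, $UU'^T$ has singular values $1$ and $|t|$. Choose $Q\in O(2)$ so that $\langle U,QU'\rangle=\pm(1+|t|)$, with the sign of $\langle c,c'\rangle$. Since $1+|t|\ge2|t|$,
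$$\|c\otimes U-c'\otimes QU'\|^2=2\|c\|^2+2\|c'\|^2-2|\langle c,c'\rangle|(1+|t|)\le2\|c\otimes u-c'\otimes u'\|^2.$$
Apply the upper bound in (3) to each row on the left, and the lower bound to the vector on the right. □

**Lemma 2.** *Let the cameras be $\lambda$-spread, and fix a finite set $\mathcal N$ of $\chi$-conditioned dictionaries. With probability at least $1-\delta$, every fit with $B\in\mathcal N$ satisfies*
$$\sum_fd(S_f,\hat S_f)^2\le\frac{600\chi^4}\lambda\Big(\sum_fr_f^2+\log\frac{|\mathcal N|}\delta\Big).$$

*Proof.* The first rows of the matrices $RS_B(c)$ form a closed cone. Given $x$, choose measurably a matrix $[\tilde x;\tilde Y]=RS_B(c)$ with $\tilde x$ nearest to $x$, and set $g_B(x)=\tilde Y$. A nearest point in a cone has $\|\tilde x\|\le\|x\|$. By Lemma 1, $g_B$ is therefore $(\chi,\chi)$-regular.

Take any fit with dictionary $B$, and write $\hat S_f=[\hat x_f;\hat Y_f]$. By minimality, $\|\tilde x_f-\hat x_f\|\le2\|x_f-\hat x_f\|\le2r_f$. Lemma 1 gives $d(g_B(x_f),\hat Y_f)\le3\chi r_f$. The first row of $\hat Y_f$ is within $r_f$ of $y_f$, so the triangle inequality yields
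$$\ell_f(g_B)\le4\chi r_f,\qquad d(S_f,\hat S_f)\le D_f(g_B)+4\chi r_f.$$
Square the second bound, sum, and apply (7) to $\{g_B:B\in\mathcal N\}$. Using the first bound and $\lambda\le1/4$ gives the claim. □

The predictor $g_B$ is only a device of the proof and is never computed. The supplementary material extends Lemma 2 to all dictionaries and completes the proof of Theorem 2.

**Nonlinear decoders:** Both lemmas remain true if the $K$-sparse codes are replaced by any closed cone $\mathcal C\subset\mathbb R^L$. Their proofs use (3) only for $v=c\otimes u-c'\otimes u'$, with $c,c'\in\mathcal C$ and unit vectors $u,u'$. A trained decoder with last linear layer $B$ that meets this condition is thus certified on fresh frames by Lemma 2, with $|\mathcal N|=1$.

## 6. Camera and Structure Recovery

Suppose that we observe $\tilde W_f$, with arbitrary errors satisfying $\frac1F\sum_f\|\tilde W_f-W_f\|^2\le\nu^2$. Fix $\chi$, and measure the compressibility of the true shapes by
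$$\sigma^2=\min_{B\ \chi\text{-conditioned}}\ \frac1F\sum_f\ \min_{\|c\|_0\le K}d\big(S_f,S_B(c)\big)^2.$$

**Corollary 1.** *Let the cameras be $\lambda$-spread. With probability at least $1-\delta$, any fit that minimizes $\sum_f\|\tilde W_f-\hat W_f\|^2$ over $\chi$-conditioned dictionaries satisfies*
$$\frac1F\sum_fd(S_f,\hat S_f)^2\le\frac{C\chi^4}\lambda\left(\sigma^2+\nu^2+\frac{LK\log^2(2\chi LF)+\log(1/\delta)}F\right).$$

*Proof.* The dictionary that attains $\sigma$ gives a fit whose root mean square distance from $\tilde W$ is at most $\sigma+\nu$. The minimizer does at least as well, so $\frac1F\sum_fr_f^2\le(\sigma+2\nu)^2$. Apply Theorem 2. □

**Cameras and depths:** The Procrustes error also controls the fit in camera coordinates. Fix a frame with $\hat c\ne0$, and choose $Q\in O(3)$ attaining $d=\|[x;y;z]-Q\hat S\|$. Relative to the fitted shape, the true camera is then given by the first two rows of $Q\hat R$.

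The singular values of $\hat S$ lie in $[\|\hat c\|,\chi\|\hat c\|]$. Hence the first two rows of $Q$ are within $(d+r)/\|\hat c\|$ of those of the identity, which bounds the camera error. The third row of $Q$ is their cross product up to sign. The last row $\hat z$ of $\hat S$ therefore satisfies
$$\min_\pm\|z\mp\hat z\|\le d+\sqrt2\,\chi(d+r).$$
This bound is trivial when $\hat c=0$.

## 7. Regression Algorithm

We do not know how to compute the minimizer in Corollary 1 efficiently. In this section each $\theta_f$ is uniform given everything before it, and the images are noiseless. Dictionary learning can then be bypassed.

**Labels for free:** The Gram matrix $G_f=S_f^TS_f$ determines the shape up to $O(3)$. Define the observable matrix
$$T_f=x_f^Tx_f+2y_f^Ty_f=G_f+\xi_f,\qquad\xi_f=y_f^Ty_f-z_f^Tz_f. \tag{10}$$
A quarter turn changes the sign of $\xi_f$, so $\mathbb E_f\xi_f=0$. Also $\|\xi_f\|\le1$. Thus $T_f$ is an unbiased label for $G_f$, and regressing it on $x_f$ is supervised learning with label noise.

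If the whole rotation is uniform, the rows $x,y,z$ are exchangeable up to sign, and $\mathbb E\|G\|^2=\mathbb E[3\|x\|^4+6\langle x,y\rangle^2]$. For any fixed $H$, the quantity
$$3\|x\|^4+6\langle x,y\rangle^2-2\langle T,H(x)\rangle+\|H(x)\|^2$$
is then an unbiased estimate of the 3D error $\mathbb E\|G-H(x)\|^2$.

**Kernel update:** We use the kernel $k(x,x')=1/(2-\langle x,x'\rangle)$ of [22]. Let $\mathcal H$ be the Hilbert space of $P\times P$ matrix-valued functions whose entries lie in the reproducing kernel space of $k$. Start from $H_1=0$, put $\eta=1/(2\sqrt F)$, and set
$$\hat G_f=H_f(x_f),\qquad H_{f+1}=H_f+\eta\,k(x_f,\cdot)\,(T_f-\hat G_f). \tag{11}$$
This takes $O(F^2P^2)$ arithmetic operations and uses no knowledge of $K$, $L$ or the dictionary. Write $\mathcal E=\frac1F\sum_f\mathbb E\|G_f-\hat G_f\|^2$.

**Theorem 3.** *With uniform angles, every fixed $H\in\mathcal H$ satisfies*
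$$(1-\eta)\,\mathcal E\le\frac1F\sum_f\mathbb E\|G_f-H(x_f)\|^2+\frac{2\|H\|_{\mathcal H}^2+1}{\sqrt F}.$$

*Proof.* We follow the standard analysis of gradient descent [10]. Put $\Delta=G_f-\hat G_f$ and $\Delta_*=G_f-H(x_f)$. Both are fixed before $\theta_f$ is drawn. Since $k(x,x)\le1$,
$$\|H_{f+1}-H\|_{\mathcal H}^2\le\|H_f-H\|_{\mathcal H}^2+2\eta\langle\Delta+\xi_f,\Delta_*-\Delta\rangle+\eta^2\|\Delta+\xi_f\|^2.$$
By (10), the conditional mean of the last two terms is at most $\eta(\|\Delta_*\|^2-\|\Delta\|^2)+\eta^2(\|\Delta\|^2+1)$. Take expectations, sum over $f$ and divide by $\eta F$. □

**Compressible shapes:** For a fixed dictionary $B$, let
$$\sigma_B^2=\frac1F\sum_f\mathbb E\min_{\|c\|_0\le K}d\big(S_f,S_B(c)\big)^2.$$

**Theorem 4.** *Run (11) with uniform angles.*

*(a) If all $3L$ singular values of $B$ lie in $[1,\chi]$, then for any $K\le L$,*
$$\mathcal E\le C\chi^4\big(\sigma_B^2+L^2/\sqrt F\big).$$

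*(b) Let $B_j=\Lambda_jO_j$, where $O_jO_j^T=I_3$ and $\Lambda_j$ has singular values in $[1,\chi]$. Let $O$ stack the $O_j$. Fix $\varepsilon\in(0,\frac12]$, $A\ge1$ and an integer $q\ge1$. Put $s=\lceil4KL^{1/q}/\varepsilon^3\rceil$ and $n=\lceil(A/\varepsilon)^{2q}\rceil$. Assume that*

1. *$\big|\|vO\|^2-\|v\|^2\big|\le\varepsilon\|v\|^2$ whenever $v$ has at most $K+s$ nonzero blocks;*
2. *$\|S_fO_j^T\|_2\le A/\sqrt K$ for all $f$ and $j$.*

*Then $\mathcal E\le C\chi^4(\sigma_B^2+\varepsilon^2)$ whenever $F\ge L^8(7K)^{8qn}/\varepsilon^4$.*

The proof is in the supplementary material.

For fixed $\varepsilon$, $A$ and $q$, part (b) requires polynomially many frames and polynomial time, although the exponent is large. Gaussian dictionaries satisfy the first assumption with high probability for large $P$ when $L=P^a$, $K\le P^{1-\gamma}$ and $q>a/\gamma$. The second assumption says that no atom carries much more than its share of a shape. It always holds with $A=\sqrt K$. So for fixed $K$, $\varepsilon$ and $q$, a total of $O(L^8)$ frames suffices, with an exponent that does not depend on $K$.

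**From Gram matrices to shapes:** Let $\hat S_f^T\hat S_f$ be the positive semidefinite matrix of rank at most three nearest to $\hat G_f$. It is within $2\|G_f-\hat G_f\|$ of $G_f$. Lemma 5.4 of [24] states that
$$d(S,\hat S)^2\le\frac{\|S^TS-\hat S^T\hat S\|^2}{2(\sqrt2-1)\,s_3(S)^2},$$
where $s_3$ is the third singular value. For a non-planar shape this gives $d(S_f,\hat S_f)\le3\|G_f-\hat G_f\|/s_3(S_f)$.

## 8. Limits

The first three examples concern Theorem 2. In them, $n_0,n_1,n_2$ are centered orthonormal rows.

**Number of frames:** Let $P>4L$ and $F\ge L$. Give the first $L$ shapes mutually orthogonal rows of norm $1/\sqrt3$, and let the other shapes be zero. Form one atom from each of the first $L$ images by appending a fresh orthogonal row of the same norm. This fit has $\chi=1$ and no reprojection error, yet $\sum_fd(S_f,\hat S_f)^2=2L/3$. The additive term in (9) is therefore optimal up to a factor of $K$ and logarithms.

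**Camera spread:** Let every shape be $[n_0;n_1;n_2]/\sqrt3$, with angles uniform on $[-\omega,\omega]$. Fit the shape $[n_0;n_1;2n_2]/\sqrt3$ at angles $\theta_f/2$. Then $\chi=2$, $d^2=1/3$ and $r_f^2=O(\omega^4)=O(\lambda)$. Letting $F\to\infty$ shows that the factor $1/\lambda$ is sharp. This is the bas-relief ambiguity.

**Conditioning:** Let every shape be $[n_0;n_1;0]/\sqrt2$, with uniform angles. Fit $[n_0;2n_1;\tau n_2]/\sqrt2$, where $0<\tau\le1$, at angles $\phi_f$ with $2\cos\phi_f=\cos\theta_f$. Then $\chi=2/\tau$, $d^2\ge1/2$ and $r_f^2\le\tau^2/2$. So some conditioning is necessary, and $\chi^4$ cannot be improved beyond $\chi^2$.

**Predictors that see both coordinates:** One might hope to extend Theorems 1 and 3 to all functions of the image. This is impossible, even when supervised lifting is exact.

**Theorem 5.** *Let $P=8$, with independent uniformly random rotations. There is a family of shape distributions, all with the same image distribution, on each of which the depth is an exact bilinear function of $(x,y)$. For every $F$ and every estimator based on $F$ independent images, some member of the family has*
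$$\frac1F\sum_f\mathbb E\min_\pm\|z_f\mp\hat z_f\|^2\ge\tfrac45\,\|z_1\|^2=\tfrac4{15}.$$

*Proof.* Identify centered rows with the imaginary octonions $\mathbb R^7$, with cross product $\times$. We use two standard facts [4]. Every orthonormal pair generates a copy of the quaternions, and the automorphism group $G_2$ acts transitively on orthonormal pairs.

Let $S=[n_1;n_2;n_1\times n_2]/\sqrt3$ for a uniform orthonormal pair $(n_1,n_2)$. By the first fact, any rotation of $S$ has the same form, so $z=\sqrt3\,x\times y$. The law of $\sqrt3\,(x,y)$ is $G_2$-invariant, so it is uniform by the second fact.

The family consists of the laws of $SU$ for $U\in O(7)$. Each member has a bilinear depth map, and all have the same image law. Draw $U$ uniformly. Given the images, $U$ is still uniform. Hence $z_f$ is uniform on the sphere of radius $1/\sqrt3$ in the five-dimensional complement of $x_f$ and $y_f$. Its mean squared distance from any line through the origin is at least $\frac45\|z_f\|^2$. Some $U$ attains at least the average error. □

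In particular, the map $\sqrt3\,x\times y$ is exact for one member and badly wrong for another, and no statistic of the images can tell which case holds.

## 9. Conclusion

When cameras are randomly spread, the assumptions behind compressible S*f*M can be moved from the unseen shapes to the fitted model, where they can be inspected. A well-conditioned sparse fit with small reprojection error on enough frames is accurate in 3D. With uniform angles and stronger conditions on the dictionary, accurate shapes can also be computed in polynomial time.

These are bounds on average error, with unoptimized constants, and we have not tested them experimentally. They do not give exact recovery from finitely many frames or identify the dictionary. They also do not cover missing points, perspective cameras, or an angle that is determined by the shape. An efficient algorithm under the full generality of Corollary 1 remains open.

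---

# Supplementary Material

## Proof of Theorem 2

It suffices to prove (9) for one fixed $\chi$. Applying that statement to $\chi=2^i$ with failure probability $2^{-i-1}\delta$, for $i\ge0$, gives all $\chi$ at once and changes only $C$. None of the arguments uses centering.

**All dictionaries in a fixed dimension:** Suppose first that the shapes have $m$ columns. Every $\chi$-conditioned dictionary has $\|B\|\le\chi\sqrt{3L}$. By the volume bound, these dictionaries admit a $1/F$-net $\mathcal N$, itself made of $\chi$-conditioned dictionaries, with
$$|\mathcal N|\le(1+2\chi\sqrt{3L}\,F)^{3Lm}.$$

Given any fit, replace its dictionary by the nearest member of $\mathcal N$ and keep its codes and cameras. Lemma 1 gives $\|\hat c_f\|\le\|\hat x_f\|\le1+r_f$. So $\hat S_f$ moves by at most $(1+r_f)/F\le r_f+1/F$, and both $r_f$ and $d(S_f,\hat S_f)$ change by at most this amount. On the event of Lemma 2, every $\chi$-conditioned fit therefore satisfies
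$$\sum_fd(S_f,\hat S_f)^2\le\frac{C\chi^4}\lambda\Big(\sum_fr_f^2+Lm\log(2\chi LF)+\log\frac1\delta\Big). \tag{12}$$

**Removing the number of points:** We use a random projection as a proof device, as in [3]. Let $m=\lceil C_1K\log(2LF)\rceil$ for a large absolute constant $C_1$. Let $\Phi\in\mathbb R^{P\times m}$ have independent $N(0,1/m)$ entries, independent of the data.

By [12], the singular values of a standard Gaussian $h\times m$ matrix with $h\le m$ lie within $\sqrt h+t$ of $\sqrt m$, except with probability $2\exp(-t^2/2)$. Hence, on any fixed subspace of dimension at most $6K$,
$$\tfrac12\|w\|\le\|w\Phi\|\le2\|w\| \tag{13}$$
holds except with probability $2\exp(-m/32)$.

For each fixed $\Phi$, define $S_f^\Phi=S_f\Phi/2$ if $\|S_f\Phi\|\le2$, and $S_f^\Phi=0$ otherwise. These shapes have norm at most one, and each is fixed before $\theta_f$ is drawn. Let $\Omega_\Phi$ be the event that yields (12) for this sequence, with $4\chi$ in place of $\chi$ and $\delta/2$ in place of $\delta$. It is defined by (7) for finitely many predictors, so it is jointly measurable in $\Phi$ and the data. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the data satisfy
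$$\Pr\nolimits_\Phi(\Omega_\Phi)\ge\tfrac12. \tag{14}$$

Fix such data and any $\chi$-conditioned fit. Consider the row spaces of all sets of $\min(2K,L)$ atoms, together with the $F$ row spaces of $[S_f;\hat S_f]$. There are at most $L^{2K}+F$ of these subspaces, each of dimension at most $6K$. For large $C_1$, (13) holds on all of them with probability at least $3/4$ over $\Phi$. By (14), some $\Phi$ has this property and also satisfies $\Omega_\Phi$.

For this $\Phi$ we have $S_f^\Phi=S_f\Phi/2$ for all $f$, and the dictionary $B\Phi/2$ is $4\chi$-conditioned. With the same codes and cameras, it fits the projected sequence with reprojection errors at most $r_f$. Its 3D errors are at least $d(S_f,\hat S_f)/4$, because (13) applies to every row of $S_f-Q\hat S_f$ for every $Q\in O(3)$. Inequality (12) for the projected fit now gives (9). □

## Proof of Theorem 4

By Theorem 3, it suffices to exhibit a function $H$ of small norm with $H(x_f)$ close to $G_f$. The algorithm never constructs this function.

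**Preparation:** For $v\in(\mathbb R^3)^L$, let $Z[v]\in\mathbb R^{9\times P}$ stack the three matrices $\sum_jv_{j,i}B_j$ for $i=1,2,3$. Given a polynomial map $a(x)\in(\mathbb R^3)^L$, define
$$H(x)=Z[a(x)]^TZ[a(x)]=\sum_{j,j'}\langle a_j(x),a_{j'}(x)\rangle B_j^TB_{j'}. \tag{15}$$

Fix a frame and write $S=RS_B(c)+E$, where $R\in O(3)$ and the $K$-sparse code $c$ minimize $\|E\|$. Since $c=0$ is allowed, $\|E\|\le1$. If $u$ is the first row of $R$, then $x=(c\otimes u)B+w$ with $\|w\|\le\|E\|$.

Let $Z_*$ stack the matrices $u_iR^TS$. Then $Z_*^TZ_*=G$, $\|Z_*\|\le1$ and $\|Z_*-Z[c\otimes u]\|=\|E\|$. Consequently
$$\|H(x)-G\|\le\big(\|Z[a]\|+1\big)\big(\|Z[a-c\otimes u]\|+\|E\|\big). \tag{16}$$

Finally, $k(x,x')=\sum_{t\ge0}2^{-t-1}\langle x,x'\rangle^t$. So a function $x\mapsto\langle M,x^{\otimes t}\rangle$ has kernel norm at most $2^{(t+1)/2}\|M\|$.

**The low-rank case:** Take $a(x)=xB^+$, where $B^+$ is the pseudoinverse. Then $\|a\|\le1$ and $\|a-c\otimes u\|\le\|E\|$. Also $\|Z[v]\|\le\sqrt3\chi\|v\|$ for all $v$. By (16), $\|H(x)-G\|\le C\chi^2\|E\|$.

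Here $H(x)$ is a linear function of $X=x^Tx$, namely $B^T(M\otimes I_3)B$, where $M_{jj'}$ is the trace of block $(j,j')$ of $(B^+)^TXB^+$. This linear map has rank at most $L^2$ and operator norm at most $3\chi^2$. Its squared Hilbert–Schmidt norm is thus at most $9\chi^4L^2$, so $\|H\|_{\mathcal H}^2\le72\chi^4L^2$. Theorem 3 proves (a).

**The overcomplete case:** We use a polynomial form of thresholding. Put
$$\beta_j=xO_j^T,\qquad t_j=\frac{K\|\beta_j\|^2}{A^2},\qquad p(t)=1-(1-t^q)^n,\qquad a_j=p(t_j)\beta_j\Lambda_j^{-1}.$$
The second assumption gives $t_j\in[0,1]$ on every frame. On this interval,
$$0\le p(t)\le\min(1,nt^q),\qquad(1-p(t))\sqrt t\le\sqrt t\,\exp(-nt^q)\le n^{-1/(2q)}\le\varepsilon/A. \tag{17}$$

Let $\alpha_j=c_ju\Lambda_j$, so that $x=\alpha O+w$. The first assumption gives $\|\alpha\|\le3$. Let $J$ consist of the support of $c$ together with the $s$ indices of largest $\|\beta_j\|$, or all indices if $L\le s$. Then $|J|\le K+s$, so $\|O_JO_J^T-I\|_2\le\varepsilon$. Therefore
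$$\|\beta_J-\alpha_J\|\le3\varepsilon+2\|E\|,\qquad\|\beta_J\|^2\le\tfrac32,\qquad\|\beta_j\|^2\le2/s\ \text{ for }j\notin J.$$

Consider the effect of multiplying $\beta_j$ by $p(t_j)$. Off the support of $c$, this does not increase its distance from $\alpha_j=0$. On the support, (17) shows that it moves each of at most $K$ blocks by at most $\varepsilon/\sqrt K$. As $\|\Lambda_j^{-1}\|_2\le1$, we obtain
$$\|a_J-(c\otimes u)_J\|\le4\varepsilon+2\|E\|,\qquad\|a_J\|^2\le\tfrac32.$$

For $j\notin J$, the choice of $s$ gives $t_j\le\varepsilon^3/(2A^2L^{1/q})$. Since $n\le2(A/\varepsilon)^{2q}$, (17) gives $p(t_j)\le\varepsilon/L$. Hence $\sum_{j\notin J}\|a_j\|\le\varepsilon$.

If $v$ is supported on $J$ or on a single block, the first assumption and $\|\Lambda_j\|^2\le3\chi^2$ give $\|Z[v]\|\le3\chi\|v\|$. Splitting $a$ into $a_J$ and its remaining blocks, we find
$$\|Z[a]\|\le6\chi,\qquad\|Z[a-c\otimes u]\|\le3\chi(5\varepsilon+2\|E\|).$$
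By (16), $\|H(x)-G\|\le C\chi^2(\varepsilon+\|E\|)$.

It remains to bound $\|H\|_{\mathcal H}$. Expand a scalar polynomial as a sum of terms $\gamma\prod_i\langle w_i,x\rangle$, and give each term the weight $|\gamma|\prod_i(\sqrt2\|w_i\|)$. Define the weight of the polynomial as the infimum of the total over all such expansions. Weight is subadditive and submultiplicative, and the kernel norm is at most $\sqrt2$ times the weight.

Since $A\ge1$, the weight of $t_j$ is at most $6K$. The weight of $p(t_j)$ is then at most $(7K)^{qn}$, and that of $\langle a_j,a_{j'}\rangle$ is at most $6(7K)^{2qn}$. With $\|B_j^TB_{j'}\|\le\sqrt3\chi^2$, equation (15) gives
$$\|H\|_{\mathcal H}\le15\chi^2L^2(7K)^{2qn}.$$
For the stated $F$, we have $(2\|H\|_{\mathcal H}^2+1)/\sqrt F\le C\chi^4\varepsilon^2$. Theorem 3 proves (b). □
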